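\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\J}{\mathbb{J}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}

\title{A Complete Description of the Quasi-Balanceable\\ Linear Quantum Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An asymptotically stable linear quantum stochastic system with vacuum inputs is quasi-balanceable if one symplectic transformation brings both of its Gramians to Williamson normal form. Techakesari and Nurdin showed that this holds whenever the steady state is pure and the outputs are selected passively. We describe the whole class. For an arbitrary feedthrough matrix, we parameterize all quasi-balanceable systems by data attached to singular points of a plane algebraic curve, whose degree is bounded in terms of the number of fields alone. For passive feedthrough we obtain two physical characterizations. If all $m$ output fields are retained, a system is quasi-balanceable exactly when its Hamiltonian commutes with its steady state. It is then balanceable and has at most $m$ distinct Hankel singular values. A system is quasi-balanceable for every passive selection of outputs exactly when its steady state is pure or it belongs to one explicit family with thermal steady states and an even number of modes. For any other system, almost every passive selection of fewer than $m$ outputs fails.
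\end{abstract}

\noindent{\bf Keywords:} Linear quantum stochastic systems, model reduction, quasi-balanced realizations, Gaussian steady states, determinantal curves

\section{Introduction} \label{sec:intro}

Linear quantum stochastic systems model networks of harmonic oscillators coupled to travelling bosonic fields, such as optical cavities, parametric amplifiers and coherent feedback controllers \cite{JNP}. They are specified by matrices $(A,B,C,D)$ that obey physical realizability constraints. These constraints complicate model reduction, since a change of state variables has to be symplectic in order to respect the commutation relations.

Nurdin \cite{Nurdin} adapted balanced truncation to this setting. His quasi-balanced truncation preserves physical realizability and has an $H^\infty$ error bound, but it requires the Gramians $P$ and $Q$ to satisfy $[\J_nP,Q\J_n]=0$. He showed that completely passive systems have this property. Techakesari and Nurdin \cite{TN} expressed the condition as a block structure of $Q$ in the Williamson coordinates of $P$. They proved that every system with a pure steady state and passively selected outputs is quasi-balanceable, and they gave a further example with a mixed steady state. They also pointed out that a complete physical description of the class was lacking.

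Later work has developed other reduction methods, based on tangential interpolation \cite{TN2} and on the $H^2$ norm \cite{WXZP,BZ}. The underlying matrix problem of simultaneous Williamson diagonalization has been treated for positive semidefinite families by Kamat and Mishra \cite{KM}. The criteria in \cite{Nurdin,TN,KM} test a given pair of Gramians. They do not say which Hamiltonians and couplings produce a pair that passes the test, and we know of no later work that does.

This paper answers that question for asymptotically stable systems with $n$ modes and $m$ vacuum inputs. There are three results.
\begin{enumerate}
\item For any feedthrough matrix $D$, Theorem \ref{thm:param} constructs the Hamiltonian and coupling of every quasi-balanceable system, up to symplectic similarity. The conditions that link different modes are replaced by a single matrix of size at most $2m$, whatever the value of $n$. The pairs of symplectic eigenvalues of $P$ and $Q$ are singular points of a curve determined by this matrix.
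\item If $D$ is passive and all outputs are retained, Theorem \ref{thm:full} shows that quasi-balanceability is equivalent to balanceability, and to the Hamiltonian commuting with the steady state.
\item Theorem \ref{thm:universal} finds all systems that are quasi-balanceable for every passive $D$, and thus gives the exact range of validity of the pure-state theorem of \cite{TN}. Apart from systems with a pure steady state there is just one family, and it needs $n$ to be even.
\end{enumerate}

Two ideas come from elsewhere. Placing the joint spectrum of two commuting operators on a determinantal curve is an idea of Liv\v{s}ic; see \cite{Vinnikov}. The last step of our classification uses Kramers' degeneracy argument for an antiunitary map with square $-I$. We also note that commutation of the Hamiltonian with the steady state is familiar from quantum detailed balance \cite{FU}; see \cite{TosNic} for Gaussian systems.

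Section \ref{sec:prelim} fixes notation and recalls the known criterion. Section \ref{sec:char} gives the parameterization and treats systems with all outputs retained. Section \ref{sec:universal} applies these results to arbitrary passive output selections, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries} \label{sec:prelim}

\subsection{Notation}

We write $\imath=\sqrt{-1}$. The transpose, entrywise conjugate and conjugate transpose of a matrix $X$ are $X^\top$, $X^\#$ and $X^\dag$, its range is $\ran X$, and $[X,Y]=XY-YX$. A star denotes an operator adjoint or the conjugate of a number. Let $\J_1=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $\J_k=I_k\otimes\J_1$. We drop the subscript when the size is clear. A real square matrix $T$ is symplectic if $T\J T^\top=\J$. The Hermitian matrix
\[
Z=-\imath\J_m
\]
has eigenvalues $1$ and $-1$, each of multiplicity $m$.

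\subsection{Linear quantum stochastic systems}

Let $x=(q_1,p_1,\ldots,q_n,p_n)^\top$ satisfy $xx^\top-(xx^\top)^\top=2\imath\J_n$, and put $a_j=(q_j+\imath p_j)/2$. A system with $m$ vacuum input fields and $p$ output fields, $1\le p\le m$, has the quadrature form
\[
dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+D\,dw .
\]
It is physically realizable if and only if \cite{JNP,Nurdin}
\begin{equation}
A\J+\J A^\top+B\J B^\top=0,\qquad \J C^\top+B\J D^\top=0,\qquad D\J_mD^\top=\J_p . \label{eq:pr}
\end{equation}
With $\Gamma=\J_mB^\top\J_n$, the first two conditions say that
\begin{equation}
A=2\J R+\tfrac12\J\Gamma^\top\J\Gamma,\qquad B=\J\Gamma^\top\J,\qquad C=D\Gamma \label{eq:ABC}
\end{equation}
for a real symmetric matrix $R$. The Hamiltonian is $H=\frac12x^\top Rx$. After the scattering matrix is moved to the output side, the coupling operators $L_1,\ldots,L_m$ are given by $\Gamma x=2(\Re L_1,\Im L_1,\ldots,\Re L_m,\Im L_m)^\top$. We therefore specify a system by $(R,\Gamma,D)$, where $D$ always satisfies the last condition in \eqref{eq:pr}. A symplectic change of state $x\mapsto Tx$ gives the \emph{symplectically similar} system $(T^{-\top}RT^{-1},\Gamma T^{-1},D)$. Throughout,
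\[
E=D^\top D .
\]

We call $D$ \emph{passive} if it consists of the first $2p$ rows of an orthogonal symplectic matrix. This is the assumption on $D$ behind the pure-state results of \cite{TN}. It means that the outgoing fields pass through beam splitters and phase shifters, and that $p$ of them are kept. The matrices $E$ that arise in this way are the orthogonal projectors of rank $2p$ that commute with $\J_m$.

\subsection{Quasi-balanced realizations}

We say \emph{stable} for asymptotically stable, that is, $A$ Hurwitz. The Gramians of a stable system are the solutions of
\begin{equation}
AP+PA^\top+BB^\top=0,\qquad A^\top Q+QA+\Gamma^\top E\Gamma=0. \label{eq:lyap}
\end{equation}
Its steady state $\rho$ is the zero-mean Gaussian state with covariance $P$. Since $I+\imath\J\ge0$, equations \eqref{eq:pr} and \eqref{eq:lyap} give $P+\imath\J\ge0$, and hence $P>0$. By Williamson's theorem \cite{Williamson}, a symplectic change of state brings $P$ to the form $\diag(s_1I_2,\ldots,s_nI_2)$. Here $s_j\ge1$, and $\rho$ is pure exactly when every $s_j$ equals $1$.

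A stable system is \emph{quasi-balanceable} if it is symplectically similar to one whose Gramians are
\begin{equation}
N=\diag(s_1I_2,\ldots,s_nI_2),\qquad M=\diag(t_1I_2,\ldots,t_nI_2). \label{eq:NM}
\end{equation}
Its Hankel singular values are then $\sqrt{s_jt_j}$. It is \emph{balanceable} if one can also arrange $N=M$. We recall the known criterion, with a proof that allows $Q$ to be singular.

\begin{lemma}[{\cite[Theorem 8]{Nurdin}, \cite[Theorem 7]{TN}}] \label{lem:known}
A stable system is quasi-balanceable if and only if $[P\J,\J Q]=0$. If $P=N$ is as in \eqref{eq:NM}, this holds if and only if $Q$ commutes with $N$ and $\J$.
\end{lemma}
\begin{proof}
A symplectic change of state acts on $P\J$ and $\J Q$ by the same similarity. This proves necessity and lets us assume $P=N$. Since $(N\J)^2=-N^2$, any matrix that commutes with $N\J$ commutes with $N$, and hence with $\J$. Thus $[P\J,\J Q]=0$ exactly when $Q$ commutes with $N$ and $\J$. In that case $N$ and $Q$ represent commuting Hermitian $n\times n$ matrices, and an orthogonal symplectic matrix diagonalizes both.
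\end{proof}

\section{Characterization of the quasi-balanceable class} \label{sec:char}

\subsection{A parameterization for arbitrary outputs}

In this subsection $D$ is fixed and need not be passive. For $1\le j\le n$, let $e_j\in\mathbb C^{2n}$ have entries $1/\sqrt2$ and $\imath/\sqrt2$ in positions $2j-1$ and $2j$, and zeros elsewhere. Put $e_{-j}=e_j^\#$. These $2n$ vectors form an orthonormal basis, and $\J e_{\pm j}=\pm\imath e_{\pm j}$. For $j,k\in\{\pm1,\ldots,\pm n\}$ let
\begin{equation}
u_j=\Gamma e_j,\qquad r_{jk}=e_j^\dag Re_k. \label{eq:ur}
\end{equation}
Given real numbers $s_j,t_j$ for $1\le j\le n$, set $(s_{-j},t_{-j})=(-s_j,-t_j)$ and
\[
\alpha_{jk}=u_j^\dag\Big(\frac{s_j+s_k}2Z-I\Big)u_k,\qquad
\beta_{jk}=u_j^\dag\Big(\frac{t_j+t_k}2Z-E\Big)u_k .
\]
Finally, define the matrix polynomial
\[
F(s,t)=stZ-tI-sE .
\]

\begin{lemma} \label{lem:entries}
Let $(R,\Gamma,D)$ be a system, not necessarily stable. The matrices $P=N$ and $Q=M$ of \eqref{eq:NM} solve \eqref{eq:lyap} if and only if
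\begin{equation}
2\imath(s_k-s_j)r_{jk}=\alpha_{jk},\qquad 2\imath(t_j-t_k)r_{jk}=\beta_{jk} \label{eq:entries}
\end{equation}
for all $j,k$. If $(s_j,t_j)\ne(s_k,t_k)$, the two equations \eqref{eq:entries} are together equivalent to
\begin{align}
0&=u_j^\dag\big(F(s_k,t_k)-F(s_j,t_j)\big)u_k, \label{eq:compat}\\
r_{jk}&=\frac{(s_k-s_j)\alpha_{jk}+(t_j-t_k)\beta_{jk}}{2\imath\big((s_k-s_j)^2+(t_k-t_j)^2\big)}. \label{eq:r}
\end{align}
\end{lemma}
\begin{proof}
Write $A=\J X$ with $X=2R+\frac12\Gamma^\top\J\Gamma$. Multiply the first equation of \eqref{eq:lyap} by $\J^\top$ on the left and by $\J$ on the right. The two equations become
\[
XN\J-N\J X^\top+\Gamma^\top\Gamma=0,\qquad M\J X-X^\top M\J+\Gamma^\top E\Gamma=0 .
\]
In the basis $(e_j)$, the matrices $N\J$ and $M\J$ are diagonal with entries $\imath s_j$ and $\imath t_j$. The entries of $X$ and $X^\top$ are $2r_{jk}+\frac\imath2u_j^\dag Zu_k$ and $2r_{jk}-\frac\imath2u_j^\dag Zu_k$. This gives \eqref{eq:entries}.

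For distinct points, \eqref{eq:entries} can be solved for $r_{jk}$ exactly when $(t_k-t_j)\alpha_{jk}+(s_k-s_j)\beta_{jk}=0$, and the solution is then \eqref{eq:r}. Expanding the solvability condition gives \eqref{eq:compat}.
\end{proof}

Condition \eqref{eq:compat} involves every pair of modes. We will see that it expresses the symmetry of one operator on the field space, which leads to the following definition.

\begin{definition} \label{def:data}
\emph{Admissible data} for $D$ consist of the following.
\begin{enumerate}
\item[(a)] A subspace $V\subseteq\mathbb C^{2m}$ closed under conjugation, and a Hermitian operator $\Lambda$ on $V$ with $\Lambda u^\#=-(\Lambda u)^\#$. With $\Pi$ the orthogonal projector onto $V$, put
\[
F_\Lambda(s,t)=\Pi F(s,t)|_V-\Lambda,\qquad \chi(s,t)=\det F_\Lambda(s,t).
\]
\item[(b)] Distinct points $(\nu_h,\mu_h)\in(0,\infty)\times[0,\infty)$, $h=1,\ldots,\ell$, and nonzero matrices $U_h\in\mathbb C^{2m\times n_h}$ with columns in $V$, such that
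\begin{equation}
F_\Lambda(\nu_h,\mu_h)U_h=0,\qquad U_h^\dag(\nu_hZ-I)U_h=0,\qquad U_h^\dag(\mu_hZ-E)U_h=0. \label{eq:data}
\end{equation}
\item[(c)] Hermitian matrices $R_h\in\mathbb C^{n_h\times n_h}$ such that no eigenvector of $R_h$ lies in $\ker U_h$.
\end{enumerate}
\end{definition}

Thus $\Lambda$ is $\imath$ times a real skew-symmetric matrix of size at most $2m$. Once it is chosen, no equation involves two different values of $h$.

Admissible data determine a system with $n=\sum_hn_h$ modes as follows. Divide $1,\ldots,n$ into consecutive blocks of sizes $n_1,\ldots,n_\ell$. For $j$ in block $h$, put $(s_j,t_j)=(\nu_h,\mu_h)$, let $u_j$ be the corresponding column of $U_h$, and put $u_{-j}=u_j^\#$. For $j,k$ in block $h$, let $r_{jk}$ be the corresponding entry of $R_h$ and put $r_{-j,-k}=r_{jk}^*$. Define all other $r_{jk}$ by \eqref{eq:r}.

The arrays $\alpha$ and $\beta$ are Hermitian. Since $Z^\#=-Z$, their entries are conjugated when both indices change sign. Hence $r_{kj}=r_{jk}^*=r_{-j,-k}$ for all $j,k$, and \eqref{eq:ur} defines a real matrix $\Gamma$ and a real symmetric matrix $R$.

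\begin{theorem} \label{thm:param}
Let $D\in\mathbb R^{2p\times2m}$ satisfy $D\J_mD^\top=\J_p$.
\begin{enumerate}
\item The system determined by any admissible data is stable, and its Gramians are
\[
P=\diag(\nu_1I_{2n_1},\ldots,\nu_\ell I_{2n_\ell}),\qquad Q=\diag(\mu_1I_{2n_1},\ldots,\mu_\ell I_{2n_\ell}).
\]
\item Every stable quasi-balanceable system with feedthrough matrix $D$ is symplectically similar to the system determined by some admissible data.
\item Two sets of admissible data give symplectically similar systems if and only if, after reordering, they have the same points and block sizes and are related by $(U_h,R_h)\mapsto(U_hO_h,O_h^\dag R_hO_h)$ with $O_h$ unitary.
\item Each $(\nu_h,\mu_h)$ is a singular point of the curve $\chi=0$: the polynomials $\chi$, $\partial_s\chi$ and $\partial_t\chi$ all vanish there.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} For real $s,t$ and $u\in V$ we have
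\begin{equation}
F_\Lambda(-s,-t)u^\#=-\big(F_\Lambda(s,t)u\big)^\#. \label{eq:conj}
\end{equation}
Hence $\Pi F(s_j,t_j)u_j=\Lambda u_j$ for indices $j$ of both signs. Since $\Lambda$ is Hermitian, \eqref{eq:compat} follows, and so \eqref{eq:entries} holds for distinct points. For equal points, \eqref{eq:entries} reduces to the last two conditions in \eqref{eq:data} or their conjugates. By Lemma \ref{lem:entries}, $N$ and $M$ solve \eqref{eq:lyap}.

It remains to prove stability. As $N>0$, no eigenvalue of $A$ has positive real part. Suppose that $\imath\omega$ is an eigenvalue with $\omega$ real. The subspaces
\[
\mathcal N=\ker(A-\imath\omega I),\qquad \mathcal N'=\ker(A^\top+\imath\omega I)
\]
have the same dimension. For $v\in\mathcal N'$, the quadratic form of the first Lyapunov equation gives $B^\top v=0$. Applying that equation and the first equation of \eqref{eq:pr} to $v$ now gives $Nv\in\mathcal N$ and $\J v\in\mathcal N$. Therefore $N\mathcal N'=\J\mathcal N'=\mathcal N$. Since $B^\top=\J\Gamma\J$, we get $\Gamma\mathcal N=0$, and the second Lyapunov equation gives $M\mathcal N\subseteq\mathcal N'$.

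It follows that $\mathcal N$ is invariant under the commuting matrices $N\J$ and $\J M$, so it contains a common eigenvector $v$. After conjugating $v$ and changing the sign of $\omega$ if necessary, $v=\sum_k\xi_ke_k$, where $k$ runs through a single block $h$. Then $U_h\xi=\Gamma v=0$. For every index $j$ outside this block, \eqref{eq:r} expresses $\sum_kr_{jk}\xi_k$ as a linear function of $U_h\xi$, so this sum is zero. Thus
\begin{equation}
Av=2\J Rv=2\imath\sum_k(R_h\xi)_ke_k . \label{eq:dark}
\end{equation}
So $\xi$ is an eigenvector of $R_h$ in $\ker U_h$, contrary to (c).

\emph{Part 2.} Take coordinates in which the Gramians are \eqref{eq:NM}, and group the modes with equal pairs $(s_j,t_j)$ into blocks. This defines $\nu_h$, $\mu_h$, $U_h$ and $R_h$. Within a block, \eqref{eq:entries} gives the last two conditions in \eqref{eq:data}. By Lemma \ref{lem:entries}, \eqref{eq:r} holds for distinct points, and \eqref{eq:compat} holds for all $j,k$.

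Let $V$ be the span of all the $u_j$. Let $U$ and $G$ be the matrices with columns $u_j$ and $\Pi F(s_j,t_j)u_j$, respectively. Then \eqref{eq:compat} reads $U^\dag G=G^\dag U$. If $U\xi=0$, then $U^\dag G\xi=0$, and so $G\xi=0$ because $G\xi\in\ran U$. Hence $\Lambda U=G$ defines an operator $\Lambda$ on $V$, and it is Hermitian. The identity $F(-s,-t)=-F(s,t)^\#$ for real $s,t$ gives $\Lambda u_j^\#=-(\Lambda u_j)^\#$. This proves (a) and the first condition in \eqref{eq:data}. If (c) failed, \eqref{eq:dark} would produce an imaginary eigenvalue of $A$. So (c) holds, and in particular $U_h\ne0$.

\emph{Part 3.} The points and block sizes are determined by the joint spectrum of $P\J$ and $\J Q$. After reordering, two similar systems therefore have the same Gramians $N$ and $M$. A symplectic $T$ relating them commutes with $N\J$ and $\J M$, hence with $N$, $\J$ and $M$. It is thus orthogonal and acts by a unitary matrix on each block. Conversely, such unitary matrices define an orthogonal symplectic transformation. It carries $\Gamma$ and the $R_h$ of one system to those of the other, and the remaining entries of $R$ are fixed by \eqref{eq:r}.

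\emph{Part 4.} Let $u$ be a nonzero column of $U_h$. The operator $F_\Lambda(\nu_h,\mu_h)$ is Hermitian and annihilates $u$. Hence $\chi(\nu_h,\mu_h)=0$, and the adjugate of this operator is a multiple, possibly zero, of $uu^\dag$. By Jacobi's formula, $\partial_s\chi$ and $\partial_t\chi$ at this point are multiples of $u^\dag(\mu_hZ-E)u$ and $u^\dag(\nu_hZ-I)u$. Both vanish by \eqref{eq:data}.
\end{proof}

Deleting some, but not all, of the blocks from admissible data leaves admissible data with the same $\Lambda$. Quasi-balanced truncation by whole blocks therefore amounts to discarding points of a fixed curve. The curve also limits the number of different points, independently of $n$.

\begin{corollary} \label{cor:count}
For any admissible data, all but at most $2m^2$ of the points $(\nu_h,\mu_h)$ are zeros of a repeated irreducible factor of $\chi$. If $\chi$ is square-free, the system has at most $2m^2$ distinct Hankel singular values.
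\end{corollary}
\begin{proof}
The polynomial $\chi$ has degree at most $2m$ in each variable. It is nonzero because $\chi(0,t)=\det(-tI-\Lambda)$. A singular point that lies on no repeated factor is a singular point of the square-free part of $\chi$.

A reduced curve of bidegree $(d_1,d_2)$ in $\mathbb P^1\times\mathbb P^1$ has arithmetic genus $(d_1-1)(d_2-1)$ and at most $d_1+d_2$ components. By the genus formula, it has at most $(d_1-1)(d_2-1)+d_1+d_2-1=d_1d_2$ singular points. Here $d_1d_2\le4m^2$. By \eqref{eq:conj}, $\chi(-s,-t)=\pm\chi(s,t)$, so at most half of these points are real with $s>0$.
\end{proof}

Repeated factors do occur. For completely passive systems one can take $V=\mathbb C^{2m}$ and $\Lambda=-ZE$. On $\ker(Z-I)$ this gives $F_\Lambda(s,t)=(s-1)(tI-E)$, so their points lie on the line $s=1$, which has multiplicity $m$.

The next example has a mixed steady state. Unlike the example in \cite[Section 3.2]{TN}, where $Q=I$, each of its Gramians has two different symplectic eigenvalues.

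\begin{example} \label{ex:mixed}
Let $n=2$, $m=3$, $D=[\,I_2\ \ 0_{2\times4}\,]$ and
\[
L_1=\sqrt2a_1+a_2,\qquad L_2=\sqrt2a_2,\qquad L_3=a_1^*+\sqrt2a_2^* .
\]
The conditions $\alpha_{jj}=\beta_{jj}=0$ give the points $(3,2)$ and $(5,1)$. We have $u_1^\dag Zu_2=0$, $u_1^\dag u_2=2\sqrt2$ and $u_1^\dag Eu_2=\sqrt2$, while the corresponding products vanish for indices of opposite sign. Hence \eqref{eq:compat} holds, and \eqref{eq:r} gives $r_{12}=\imath/\sqrt2$. With $R_1=R_2=0$ we obtain $R=\J_1\otimes\J_1/\sqrt2$ and
\[
A=\begin{bmatrix}-1/2&-\sqrt2\\ \sqrt2&-1/2\end{bmatrix}\otimes I_2,\qquad P=\diag(3I_2,5I_2),\qquad Q=\diag(2I_2,I_2).
\]
\end{example}

\subsection{Systems with all outputs retained}

We say that $H$ commutes with $\rho$ if $e^{-\imath H\tau}\rho e^{\imath H\tau}=\rho$ for all real $\tau$. Put
\[
W=2\J R .
\]
The state $e^{-\imath H\tau}\rho e^{\imath H\tau}$ is Gaussian with mean zero and covariance $e^{W\tau}Pe^{W^\top\tau}$. So $H$ commutes with $\rho$ exactly when
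\begin{equation}
WP+PW^\top=0. \label{eq:commute}
\end{equation}

\begin{theorem} \label{thm:full}
For a stable system with $p=m$ and passive $D$, the following are equivalent:
\begin{enumerate}
\item[(i)] the system is quasi-balanceable;
\item[(ii)] the system is balanceable;
\item[(iii)] $\J P=Q\J$;
\item[(iv)] the Hamiltonian commutes with the steady state.
\end{enumerate}
When these conditions hold, there are at most $m$ distinct Hankel singular values. For $m=1$, they hold if and only if the steady state is pure.
\end{theorem}
\begin{proof}
Here $E=I$. Assume (i), and take admissible data from Theorem \ref{thm:param}. By \eqref{eq:data},
\[
\nu_hU_h^\dag ZU_h=U_h^\dag U_h=\mu_hU_h^\dag ZU_h .
\]
Since $U_h\ne0$, we get $\nu_h=\mu_h$, which is (ii). Clearly (ii) implies (i). The equivalence of (ii) and (iii) is due to Nurdin \cite[Theorem 8]{Nurdin}. It follows from Williamson's theorem, because (iii) is invariant under symplectic changes of state.

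From \eqref{eq:ABC} we have $\J^\top A^\top\J=A-2W$ and $\J^\top\Gamma^\top\Gamma\J=BB^\top$. So $A-2W$ is Hurwitz, and $X=\J^\top Q\J$ is the unique solution of
\[
(A-2W)X+X(A-2W)^\top+BB^\top=0 .
\]
By \eqref{eq:lyap}, $P$ solves this equation exactly when \eqref{eq:commute} holds. Thus (iii) and (iv) are equivalent.

Now take balanced coordinates, so that $s_j=t_j$ and $\alpha_{jk}=\beta_{jk}$. Adding the two equations \eqref{eq:entries} gives $\alpha_{jk}=0$ for all $j,k$. Choose a nonzero column $v_h$ of each $U_h$. Then $v_h^\dag Zv_{h'}=2v_h^\dag v_{h'}/(\nu_h+\nu_{h'})$, so $v=\sum_h\xi_hv_h$ satisfies
\[
v^\dag Zv=2\int_0^\infty\Big\|\sum_h\xi_he^{-\nu_h\tau}v_h\Big\|^2\,\mathrm d\tau .
\]
The $\nu_h$ are distinct, so this is positive unless $\xi=0$. Hence $Z$ is positive definite on a subspace of dimension $\ell$, and $\ell\le m$.

Let $m=1$. The equation $\alpha_{-j,j}=0$ says that $u_j^\top u_j=0$. So $u_j$ is a multiple of $(1,\pm\imath)^\top$, and $Zu_j=\pm u_j$. For a nonzero $u_j$, the equation $\alpha_{jj}=0$ then forces $s_j=1$. As there is only one block, the steady state is pure. The converse is the pure-state theorem of \cite{TN}, recalled in Lemma \ref{lem:suff} below.
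\end{proof}

For instance, every stable system with $H=0$ is balanceable when $D=I$, whatever its coupling operators are. The system of Example \ref{ex:mixed} violates \eqref{eq:commute}, so it ceases to be quasi-balanceable when all three outputs are kept. Quasi-balanceability thus depends on the choice of outputs.

\section{Application: The systems that are quasi-balanceable for every passive choice of outputs} \label{sec:universal}

We now fix $(R,\Gamma)$, and with it the steady state, and let $D$ vary. A \emph{passive mixing} of the fields replaces $\Gamma$ by $O\Gamma$ with $O$ orthogonal symplectic. It leaves $A$ and $P$ unchanged and only relabels the passive choices of $D$.

\begin{definition} \label{def:kramers}
The pair $(R,\Gamma)$ is of \emph{Kramers type} if a symplectic change of state and a passive mixing bring it to the following form. There are integers $k,\ell\ge1$ with $n=2k\ell$ and $2k\le m$, distinct real numbers $\omega_1,\ldots,\omega_\ell$, positive numbers $\gamma_1,\ldots,\gamma_\ell$, and $\kappa\in(0,1)$. The annihilation operators are labelled $a_{ih}$, and, up to a constant in $H$,
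\begin{gather*}
H=\sum_{i=1}^{2k}\sum_{h=1}^\ell\omega_ha_{ih}^*a_{ih},\qquad b_i=\sum_{h=1}^\ell\sqrt{\gamma_h}\,a_{ih},\\
L_{2i-1}=b_{2i-1}+\kappa b_{2i}^*,\qquad L_{2i}=b_{2i}-\kappa b_{2i-1}^*\qquad(1\le i\le k),
\end{gather*}
with $L_i=0$ for $i>2k$.
\end{definition}

With a plus sign in $L_{2i}$, these would be the couplings used to prepare pure two-mode squeezed states \cite{Yamamoto}. The minus sign makes the steady state thermal, as Lemma \ref{lem:suff} shows.

\begin{theorem} \label{thm:universal}
Let $(R,\Gamma)$ be stable, let $m\ge2$, and fix $p$ with $1\le p<m$. The following are equivalent:
\begin{enumerate}
\item[(i)] $(R,\Gamma,D)$ is quasi-balanceable for every passive $D$, with any number of outputs;
\item[(ii)] the projectors $E=D^\top D$, with $D$ passive of rank $2p$ and $(R,\Gamma,D)$ quasi-balanceable, form a set of positive invariant measure in the Grassmannian of $p$-dimensional subspaces of $\mathbb C^m$;
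\item[(iii)] the steady state is pure, or $(R,\Gamma)$ is of Kramers type.
\end{enumerate}
\end{theorem}

The proof uses four lemmas. In the rest of this section we identify each real space of quadratures with a complex space through $(q_j,p_j)\mapsto q_j+\imath p_j$, so that $\J$ acts as multiplication by $-\imath$. A real matrix is called \emph{linear} if it commutes with $\J$, \emph{antilinear} if it anticommutes with $\J$, and \emph{Hermitian} if it is linear and symmetric. Kernels and ranges of linear and antilinear matrices are complex subspaces. For real vectors $f,g$, the matrix
\[
E_{f,g}=fg^\top+gf^\top+\J(fg^\top+gf^\top)\J^\top
\]
is Hermitian.

Split $\Gamma=c+d$ into its linear part $c$ and its antilinear part $d$. Then \eqref{eq:ABC} gives
\begin{equation}
A=W-\tfrac12(\Delta+\Xi),\qquad B=-(c-d)^\top,\qquad \Delta=c^\top c-d^\top d,\qquad \Xi=c^\top d-d^\top c. \label{eq:split}
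\end{equation}
For any Hermitian $E$, let $Q_E$ be the solution of the second equation in \eqref{eq:lyap}. It depends linearly on $E$. Suppose that $W$ is linear and skew-symmetric. Separating linear and antilinear parts shows that a Hermitian matrix $X$ equals $Q_E$ if and only if
\begin{align}
[X,W]-\tfrac12(X\Delta+\Delta X)+c^\top Ec+d^\top Ed&=0, \label{eq:lin}\\
\tfrac12[X,\Xi]&=c^\top Ed+d^\top Ec. \label{eq:anti}
\end{align}

\begin{lemma} \label{lem:suff}
A system of Kramers type is stable and, in the coordinates of Definition \ref{def:kramers}, has $P=\nu I$ with $\nu=(1+\kappa^2)/(1-\kappa^2)$. Systems of Kramers type, and stable systems with a pure steady state, are quasi-balanceable for every passive $D$.
\end{lemma}
\begin{proof}
The pure case is \cite[Corollary 11]{TN}, and we recall the argument. Take coordinates with $P=I$. The trace of $A+A^\top+BB^\top=0$ gives $\operatorname{tr}d^\top d=0$. Hence $d=0$ and $W+W^\top=0$, so $R$ is linear. Then $A$, $\Gamma$ and $Q_E$ are linear, and Lemma \ref{lem:known} applies.

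For a system of Kramers type, the state space is a sum of $\ell$ copies of $\mathcal R=\mathbb C^{2k}\subseteq\mathbb C^m$, and
\begin{equation}
W=\diag(\omega_1\J,\ldots,\omega_\ell\J),\qquad c=[\,\sqrt{\gamma_1}I\ \cdots\ \sqrt{\gamma_\ell}I\,],\qquad d=\kappa\theta c. \label{eq:normal}
\end{equation}
Here $\theta$ acts on each pair of coordinates of $\mathcal R$ by $(z_1,z_2)\mapsto(z_2^*,-z_1^*)$. It is antilinear, with $\theta^\top=-\theta$ and $\theta^2=-I$. Thus $\Delta=(1-\kappa^2)c^\top c$, $\Xi=2\kappa c^\top\theta c$ and $BB^\top=(1+\kappa^2)c^\top c$.

We have $A+A^\top=-\Delta\le0$, and $A=W$ on $\ker c$. An imaginary eigenvalue of $A$ would therefore give a nonzero $W$-invariant subspace of $\ker c$. Its complex span would contain a nonzero vector supported on a single copy of $\mathcal R$, since the $\omega_h$ are distinct. This is impossible because $\gamma_h>0$. So $A$ is Hurwitz, and $P=\nu I$ solves \eqref{eq:lyap}.

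Given a Hermitian $E$, let $E_0$ be its compression to $\mathcal R$, and put
\begin{equation}
X_0=\frac{E_0+\kappa^2\theta^\top E_0\theta}{1-\kappa^2},\qquad X=\diag(X_0,\ldots,X_0). \label{eq:QE}
\end{equation}
Then $[X,W]=0$ and $cX=X_0c$, which gives \eqref{eq:lin}. The difference $X_0-E_0$ is a multiple of $E_0+\theta^\top E_0\theta$, which commutes with $\theta$. Hence $[X_0,\theta]=[E_0,\theta]$, which gives \eqref{eq:anti}. So $Q_E=X$ is Hermitian, and Lemma \ref{lem:known} applies.
\end{proof}

For the next two lemmas, assume condition (i) of Theorem \ref{thm:universal}. By Theorem \ref{thm:full}, we may take coordinates with $P=Q_I=N$ as in \eqref{eq:NM}. Equation \eqref{eq:commute} then says that $R$ commutes with $N\J$, hence with $N$ and $\J$. So $W$ is linear and skew-symmetric, and it commutes with $N$. Projectors span the Hermitian matrices, so by Lemma \ref{lem:known} every $Q_E$ is Hermitian and commutes with $N$. Equations \eqref{eq:lin} and \eqref{eq:anti} therefore hold with $X=Q_E$. For $E=I$ they read
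\begin{equation}
\tfrac12(N\Delta+\Delta N)=c^\top c+d^\top d,\qquad \tfrac12[N,\Xi]=c^\top d+d^\top c. \label{eq:EI}
\end{equation}
Put $\mathcal K=\ker c$, $\mathcal C=\mathcal K^\perp$ and $\mathcal R=\ran c$.

\begin{lemma} \label{lem:range}
In this setting, $\Delta\ge0$ and $\mathcal K=\ker\Delta\subseteq\ker d$. The subspace $\mathcal K$ is invariant under $N$ and contains no nonzero $W$-invariant subspace. Moreover, $\ran d\subseteq\mathcal R$.
\end{lemma}
\begin{proof}
The first equation of \eqref{eq:EI} gives
\[
\Delta=2\int_0^\infty e^{-N\tau}(c^\top c+d^\top d)e^{-N\tau}\,\mathrm d\tau .
\]
So $\Delta\ge0$, and $\ker\Delta$ is an $N$-invariant subspace of $\ker c\cap\ker d$. Conversely, if $cv=0$, then $0\le v^\top\Delta v=-\|dv\|^2$, so $v\in\ker\Delta$. On $\mathcal K$ we have $A=W$. Since $A$ is Hurwitz and $W$ is skew-symmetric, $\mathcal K$ contains no nonzero $W$-invariant subspace.

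The matrix $W-\frac12\Delta$ is also Hurwitz. Indeed, its symmetric part is $-\frac12\Delta\le0$, and the real and imaginary parts of an eigenvector for an imaginary eigenvalue would span a $W$-invariant subspace of $\mathcal K$. Hence \eqref{eq:lin} determines $X$ uniquely.

Suppose that $\ran d\not\subseteq\ran c$. The rank of $d$ is at most that of $c$, so also $\ran c\not\subseteq\ran d$. Choose $f\perp\ran c$ with $f'=d^\top f\ne0$, and $g\perp\ran d$ with $g'=c^\top g\ne0$. For $E=E_{f,g}$ we have $c^\top Ec=d^\top Ed=0$, so $Q_E=0$ by \eqref{eq:lin}. Equation \eqref{eq:anti} then gives, for every $v$,
\[
0=v^\top c^\top Edv=(v^\top g')(v^\top f')-(v^\top\J g')(v^\top\J f').
\]
The right side is the real part of a product of two nonzero complex-linear forms in $v$, so it cannot vanish identically. This is a contradiction.
\end{proof}

\begin{lemma} \label{lem:scalar}
In the same setting, suppose that $N\ne I$. Then $N=\nu I$ with $\nu>1$. Every $Q_E$ preserves $\mathcal K$ and $\mathcal C$, and $E\mapsto Q_E|_{\mathcal C}$ is a bijection from the Hermitian matrices supported on $\mathcal R$ onto the Hermitian operators on $\mathcal C$.
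\end{lemma}
\begin{proof}
Let $\mathcal X_\nu$ be the eigenspace of $N$ for an eigenvalue $\nu$. It is invariant under $\J$ and $W$. By Lemma \ref{lem:range}, $c$ does not vanish identically on it, and hence neither does $\Gamma$.

We first show that $1$ is not an eigenvalue of $N$. Suppose it is, and let $\nu>1$ be another eigenvalue. Take $v\in\mathcal X_1$ and $v'\in\mathcal X_\nu$. The quadratic form of the first equation of \eqref{eq:EI} at $v$ gives $dv=0$. Evaluating \eqref{eq:EI} between $v$ and $v'$ now gives
\[
\tfrac12(1+\nu)\,v^\top\Delta v'=v^\top\Delta v',\qquad \tfrac12(1-\nu)\,v^\top\Xi v'=v^\top\Xi v' .
\]
So $v^\top\Delta v'=v^\top\Xi v'=0$. As this holds for every $\nu>1$, the matrix $A$ is block diagonal with respect to $\mathcal X_1\oplus\mathcal X_1^\perp$. So is every $Q_E$, and \eqref{eq:lyap} gives $(\Gamma v)^\top E\,\Gamma v'=0$ for all Hermitian $E$.

Choose $v,v'$ so that $f=\Gamma v=cv$ and $g=\Gamma v'$ are nonzero. Taking $E=I$, with $v$ and then with $\J v$, shows that $g$ is orthogonal to $f$ and $\J f$. But then $f^\top E_{f,g}g=\|f\|^2\|g\|^2\ne0$, a contradiction.

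Thus every eigenvalue $\nu$ of $N$ exceeds $1$. Let $v\in\mathcal K\cap\mathcal X_\nu$ and $v'=Q_Ev\in\mathcal X_\nu$. Applying \eqref{eq:anti} to $v$ gives $\Xi v'=0$. Applying the second equation of \eqref{eq:EI} to $v'$ then gives $(c^\top d+d^\top c)v'=0$. Adding these yields $c^\top dv'=0$, and so $dv'=0$ because $\ran d\subseteq\ran c$. The first equation of \eqref{eq:EI} now gives $\nu\|cv'\|^2=\|cv'\|^2$, so $v'\in\mathcal K$. Since $\mathcal K$ is the sum of the subspaces $\mathcal K\cap\mathcal X_\nu$, the matrix $Q_E$ preserves $\mathcal K$, and hence $\mathcal C$.

If $\Gamma v=0$, then $\|cv\|=\|dv\|$, so $v\in\ker\Delta=\mathcal K$. Thus $\Gamma$ maps $\mathcal C$ injectively into $\mathcal R$, and onto $\mathcal R$ by dimension. Suppose that $E$ is supported on $\mathcal R$ and $Q_E|_{\mathcal C}=0$. Compressing \eqref{eq:lyap} to $\mathcal C$ shows that the compression of $\Gamma^\top E\Gamma$ is zero, so $E=0$. The map $E\mapsto Q_E|_{\mathcal C}$ is therefore injective, and it is bijective by dimension.

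Consequently $N|_{\mathcal C}$ commutes with all Hermitian operators on $\mathcal C$, so it equals $\nu I$ for some $\nu$. Any other eigenspace of $N$ would be a $W$-invariant subspace of $\mathcal K$. Hence $N=\nu I$.
\end{proof}

The last lemma is a form of Kramers' degeneracy.

\begin{lemma} \label{lem:kramers}
Let $\theta$ be antilinear with $\theta^2=-I$, and let $Y$ be Hermitian. If $\J[X,Y]$ commutes with $\theta$ for every Hermitian $X$, then $Y$ is a multiple of the identity.
\end{lemma}
\begin{proof}
Otherwise, take unit eigenvectors $f,g$ of $Y$ with eigenvalues $\lambda\ne\lambda'$, and let $X=E_{f,g}$. The Hermitian matrix $\J[X,Y]$ has the nonzero eigenvalues $\pm(\lambda-\lambda')$, and each has a complex line as its eigenspace. These lines are invariant under $\theta$. But $\theta v=zv$ with $z\in\mathbb C$ implies $\theta^2v=|z|^2v$, which contradicts $\theta^2=-I$.
\end{proof}

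\begin{proof}[Proof of Theorem \ref{thm:universal}]
Clearly (i) implies (ii). Assume (ii). The map $E\mapsto[P\J,\J Q_E]$ is real-linear, so it is real analytic on the Grassmannian, which is connected. It vanishes on a set of positive measure, hence on the whole Grassmannian. For $1\le p<m$, the projectors of complex rank $p$ span all Hermitian matrices, since their differences span the traceless ones. So the map is zero, and (i) follows from Lemma \ref{lem:known}.

Lemma \ref{lem:suff} shows that (iii) implies (i). It remains to assume (i), with a steady state that is not pure, and to derive the form \eqref{eq:normal}.

\emph{Step 1: the antilinear part of the coupling.} By Lemma \ref{lem:scalar}, $N=\nu I$ with $\nu>1$. Put $\kappa=\sqrt{(\nu-1)/(\nu+1)}$. Then \eqref{eq:EI} becomes
\[
d^\top d=\kappa^2c^\top c,\qquad c^\top d+d^\top c=0 .
\]
Since $\ran d\subseteq\mathcal R$, the first equation gives $d=\kappa\theta c$ for an antilinear isometry $\theta$ of $\mathcal R$. The second gives $\theta^\top=-\theta$, so $\theta^2=-I$. As before, $\Delta=(1-\kappa^2)c^\top c$ and $\Xi=2\kappa c^\top\theta c$.

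\emph{Step 2: the linear part of the coupling.} From now on $E$ is supported on $\mathcal R$. The map $c:\mathcal C\to\mathcal R$ is invertible. Put $Y=cc^\top|_{\mathcal R}$ and write $Q_E|_{\mathcal C}=c^\top Xc$. By Lemma \ref{lem:scalar}, $X$ runs through all Hermitian operators on $\mathcal R$ as $E$ varies. Equation \eqref{eq:anti} becomes $XY\theta-\theta YX=[E,\theta]$. With $X_1=\frac12(XY+YX)$ and $X_2=\frac12[X,Y]$, this is
\[
[X_1-E,\theta]+(X_2\theta+\theta X_2)=0 .
\]
Because $\theta^2=-I$, the first term anticommutes with $\theta$ and the second commutes with it. Both therefore vanish. In particular $\J X_2$ commutes with $\theta$, and Lemma \ref{lem:kramers} gives $Y=\gamma I$ with $\gamma>0$.

Identify $\mathcal C$ with $\mathcal R$ through the unitary map $c/\sqrt\gamma$. Then $X_0:=Q_E|_{\mathcal C}$ equals $\gamma X=X_1$, so $X_0-E$ commutes with $\theta$.

\emph{Step 3: the Hamiltonian.} Let $W_0$ be the compression of $W$ to $\mathcal C$. Compressing \eqref{eq:lin} gives
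\[
[X_0,W_0]=\gamma(1-\kappa^2)(X_0-E)-\gamma\kappa^2(E+\theta^\top E\theta).
\]
The right side commutes with $\theta$, and $X_0$ runs through all Hermitian operators. Lemma \ref{lem:kramers}, applied to the Hermitian operator $\J^\top W_0$, shows that $W_0$ is a multiple of $\J$. So $[X_0,W_0]=0$. In \eqref{eq:lin}, all terms other than $[Q_E,W]$ vanish on $\mathcal K$ and have range in $\mathcal C$. Hence $[Q_E,W]$ equals its own compression to $\mathcal C$, and $[Q_E,W]=0$.

\emph{Step 4: the normal form.} Write $W=\J\sum_{h=1}^\ell\omega_h\Pi_h$, with distinct real $\omega_h$ and nonzero Hermitian spectral projectors $\Pi_h$. Each $\Pi_h$ commutes with every $Q_E$. Its compression to $\mathcal C$ therefore commutes with all Hermitian operators on $\mathcal C$, and equals $\eta_hI$ for some $\eta_h\ge0$.

The vectors of $\ran\Pi_h$ orthogonal to $\Pi_h\mathcal C$ form a $W$-invariant subspace of $\mathcal K$, which is zero by Lemma \ref{lem:range}. So $\eta_h>0$, and $\Pi_h/\sqrt{\eta_h}$ maps $\mathcal C$ unitarily onto $\ran\Pi_h$. These maps identify the state space with $\ell$ copies of $\mathcal R$, and they give \eqref{eq:normal} with $\gamma_h=\gamma\eta_h$.

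Finally, $\theta$ and $\J\theta$ are skew-symmetric, so $\theta f$ is orthogonal to $f$ in the complex sense for every $f$. Splitting off pairs $(\theta f,f)$ one at a time gives an orthonormal basis of $\mathcal R$ in which $\theta$ acts on each pair by $(z_1,z_2)\mapsto(z_2^*,-z_1^*)$. Extending it to an orthonormal basis of $\mathbb C^m$ gives the passive mixing required in Definition \ref{def:kramers}.
\end{proof}

For an odd number of modes, the pure-state theorem of \cite{TN} thus has an exact converse.

\begin{corollary} \label{cor:odd}
Let $(R,\Gamma)$ be stable, and suppose that $n$ is odd or $m=1$. Then $(R,\Gamma,D)$ is quasi-balanceable for every passive $D$ if and only if the steady state is pure.
\end{corollary}
\begin{proof}
For $m=1$ this is part of Theorem \ref{thm:full}. For $m\ge2$, apply Theorem \ref{thm:universal} and note that a system of Kramers type has an even number of modes.
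\end{proof}

\begin{example}
The smallest systems of Kramers type have $n=m=2$. Take $H=0$, $L_1=a_1+\frac12a_2^*$ and $L_2=a_2-\frac12a_1^*$. Then
\[
A=\frac18\begin{bmatrix}-3&0&-4&0\\0&-3&0&4\\4&0&-3&0\\0&-4&0&-3\end{bmatrix},\qquad P=\frac53I_4 .
\]
The steady state is mixed, so the system is not symplectically similar to a completely passive one. Keep any single passive combination of the two output fields, and let $E$ be its projector. Then $\theta^\top E\theta=I-E$, and \eqref{eq:QE} gives
\[
Q=\tfrac43E+\tfrac13(I-E).
\]
The system is quasi-balanceable for every such choice, with Hankel singular values $2\sqrt5/3$ and $\sqrt5/3$.
\end{example}

\section{Conclusion} \label{sec:conclusion}

We have described the stable quasi-balanceable systems with vacuum inputs in terms of their Hamiltonians and couplings. For any feedthrough matrix, they are parameterized by data at singular points of a determinantal curve of degree at most $2m$ in each variable. For passive feedthrough with all outputs retained, they are the systems whose Hamiltonian commutes with the steady state. The systems that are quasi-balanceable for every passive choice of outputs are those with a pure steady state, found in \cite{TN}, and those of Kramers type. For any other system and any $p<m$, quasi-balanced truncation is available only for a set of passive output selections of measure zero.

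\end{document}
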